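# REFINING EXPERT AUTOMATA FROM FEW COUNTEREXAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert can often draw an automaton that is almost right. We ask how many counterexamples it takes to correct it when membership queries are available. If a deterministic finite automaton with $n$ states needs $d$ changes, at unknown places, then a polynomial-time algorithm corrects it from $O(d^2\log n)$ counterexamples and polynomially many membership queries. The same bound holds for deterministic real-time automata. It fails for deterministic event-recording automata over two symbols, assuming pseudorandom functions in $\mathrm{NC}^1$: for every $\epsilon>0$, every polynomial-time learner needs $n^{1-\epsilon}$ counterexamples on some automaton in which at most $n^{\epsilon}$ guards are wrong.

## 1 Introduction

Models of real systems are seldom built from nothing. Usually there is a drawing by an expert, a specification, or a model of an earlier version, and most of it is correct. Verwer, de Weerdt and Witteveen [19] met this situation when detecting driving behavior. Their expert's timed automaton recognized the intended pattern, but not exactly. They proved that fitting guards to a sample is NP-hard even when the underlying non-deterministic automaton is given. They then proposed to learn by small refinements of the expert's model, following Laird [16], and asked which timed automata are no harder to learn than finite automata.

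The hope behind this proposal is that a good starting model leaves little to be discovered. We examine this hope in Angluin's query model [4]. A learner may test words of its own choice, and it may submit a model and receive a *counterexample*, a word that the model gets wrong. Counterexamples are the expensive resource, since each is a mistake that someone else has to find. Without a starting model, a polynomial-time learner of $n$-state automata needs $\Omega(n/\log n)$ of them [6, 8].

Learning from a starting model has been studied since Groce, Peled and Yannakakis [14] under the name *adaptive learning*; see also [11]. The closest work is that of Kruger, Junges and Rot [15] on Mealy machines. They find all states without counterexamples if the target equals the starting model up to the choice of the initial state. Their general guarantee for an $n$-state target is $n-1$ equivalence queries, as when learning from scratch. Bounds in terms of the number of changes are known for several classes of Boolean formulas [12], where they even cover all queries. We know of no earlier polynomial-time learner for automata whose number of counterexamples is polynomial in the number of changes and the logarithm of the size.

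We give such a learner. A deterministic finite automaton that needs $d$ changes can be corrected in polynomial time from $O(d^2\log n)$ counterexamples, and $\Omega(d)$ can be necessary. The learner knows neither $d$ nor the places of the errors. The upper bound extends to deterministic real-time automata, whose clock is reset at every event. We then show, assuming pseudorandom functions of logarithmic depth, that it does not extend to event-recording automata over two symbols. There a nearly correct model can leave a nearly linear number of counterexamples to be found, even if only its guards are wrong.

Section 2 recalls the models. Section 3 treats finite automata, and Section 4 treats timed automata. We end with some open problems.

## 2 Timed Automata

A *deterministic finite automaton* (DFA) is a tuple $\langle Q,\Sigma,\delta,q_0,F\rangle$ with a total transition function $\delta$, which we extend to words as usual. A *timed word* is a sequence $(\sigma_1,\tau_1)\dots(\sigma_k,\tau_k)$ of symbols with non-decreasing, non-negative rational time stamps.

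A *timed automaton* [1] is a finite automaton with clocks that advance with time. Each transition has a source, a target, a symbol, a guard and a set of clocks to be reset. A *guard* is a conjunction of constraints $c\in I$, where $c$ is a clock and $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. The finite endpoints are the *constants* of the automaton. The automaton is *deterministic* if at most one transition is enabled for every state, symbol and clock valuation, and *complete* if at least one is. A word is accepted if it has a run that ends in a final state.

We use two subclasses. A *real-time automaton* (RTA) [10] has one clock, which starts at zero and is reset by every transition. Its guards therefore constrain the delay since the previous event. Our RTAs are deterministic and complete. An *event-recording automaton* (ERA) [2] has one clock per symbol, which holds the time since that symbol last occurred. A constraint on the clock of a symbol that has not yet occurred is false.

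After its first step, an ERA over one symbol behaves like an RTA. With two symbols, a clock can keep running while other events take place. For example, "a speedup follows the slowdown within a second" concerns a single delay. "The slowdown returns within a minute, after a speedup and a period of constant speed" needs a clock that survives several events. Section 4 shows that this difference matters for refinement.

## 3 Refinement of Automata

The learner is given an automaton $\mathcal A$ and has to find the language of an unknown *target* $\mathcal B$. We write $L(w)=1$ if $\mathcal B$ accepts $w$, and $L(w)=0$ otherwise. A *membership query* asks for $L(w)$. An *equivalence query* submits a hypothesis, and the teacher either accepts it or returns an arbitrary counterexample. The learner stops when a hypothesis is accepted. It runs in *polynomial time* if at every moment its time is polynomial in the sizes of $\mathcal A$, of $\mathcal B$ and of the longest counterexample so far.

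Let $\mathcal A$ and $\mathcal B$ be DFAs over $\Sigma$ with state sets $Q$ and $P$, which may overlap, and let $n=|Q|$. A transition $(p,a)$ of $\mathcal B$ is *changed* if $p\notin Q$ or $\delta_{\mathcal B}(p,a)\neq\delta_{\mathcal A}(p,a)$. The *distance* $d$ from $\mathcal A$ to $\mathcal B$ is the number of pairs $(p,p')$ such that some changed transition leads from $p$ to $p'$.

Thus $d$ is at most the number of redirected and added transitions, and changes to the initial and final states are free. Every state of $P\setminus Q$ contributes a pair, so $N=|P|$ is at most $n+d$. We write $\beta(w)$ for the state that $\mathcal B$ reaches on $w$. The learner never sees $\beta$.

One changed transition can invalidate every word that $\mathcal A$ suggests for reaching or for distinguishing states, and there can be $n^{\Omega(d)}$ candidate targets. Nevertheless, few counterexamples suffice.

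**Theorem 3.1** *There is a deterministic polynomial-time learner that, given a DFA $\mathcal A$ with $n$ states, learns every DFA $\mathcal B$ at distance $d$ from $\mathcal A$ with membership and equivalence queries and receives at most*
$$d+(3d+1)\,d\,\log_{3/2}(2n)$$
*counterexamples. It is not given $d$, and its hypotheses are DFAs with at most $n+d$ states.*

We first turn learning into the problem of reaching states. The following lemma is Angluin's observation table [4]. It also expresses her result that membership queries suffice once all states can be reached [3].

**Lemma 3.2** *Given a finite set $X$ of words that contains the empty word $\varepsilon$, we can compute in polynomial time, with membership queries, a DFA $\mathcal H$ with at most $N$ states and a test that declares each word* explained *or* unexplained*, such that:*

1. *every word of $X$ is explained;*
2. *the test takes polynomial time, and its outcome on $w$ depends only on $\beta(w)$;*
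3. *every counterexample to $\mathcal H$ has an unexplained prefix.*

**Proof** Start with $Y=X$ and $E=\{\varepsilon\}$, and put $\mathrm{row}(w)=(L(we))_{e\in E}$. Apply the following rules as long as possible.

- If $y\in Y$, $a\in\Sigma$ and $\mathrm{row}(ya)$ is not the row of a word of $Y$, add $ya$ to $Y$.
- If $y,y'\in Y$ have the same row but $L(yae)\ne L(y'ae)$ for some $a\in\Sigma$ and $e\in E$, add $ae$ to $E$.

Each application increases the number of distinct rows of $Y$. This number is at most $N$, since $\mathrm{row}(w)$ depends only on $\beta(w)$.

The states of $\mathcal H$ are the rows of $Y$. Its initial state is $\mathrm{row}(\varepsilon)$, a row is final if its entry at $\varepsilon$ is 1, and $\delta_{\mathcal H}(\mathrm{row}(y),a)=\mathrm{row}(ya)$ for $y\in Y$. Call $w$ explained if $\mathrm{row}(w)$ is a state of $\mathcal H$ and $\delta_{\mathcal H}(\mathrm{row}(w),a)=\mathrm{row}(wa)$ for all $a$. Properties 1 and 2 are immediate. If all prefixes of $w$ are explained, then by induction $\mathcal H$ reaches $\mathrm{row}(w)$ on $w$, and so classifies $w$ correctly. □

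Although states are invisible, a counterexample can be cut down to a path through new states only.

**Lemma 3.3** *Let $S\subseteq X$ contain $\varepsilon$. From an unexplained word we can compute in polynomial time a word $u\in S$ and a non-empty word $v=a_1\dots a_k$ such that $uv$ is unexplained and the states $\beta(ua_1\dots a_i)$, $1\le i\le k$, are distinct and lie outside $\beta(S)$.*

**Proof** Start with $u=\varepsilon$ and with the given word as $v$. Make either of the following moves whenever the resulting word $uv$ is still unexplained.

- Replace $u$ by any word of $S$, and $v$ by a proper suffix of $v$.
- Delete a non-empty factor of $v$.

Both moves shorten $v$, so the process ends. The final $v$ is non-empty because all words of $S$ are explained. If $\beta(ua_1\dots a_i)\in\beta(S)$ for some $i\ge1$, the first move is still possible by property 2. If two of these states coincide, the second move is. □

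The learner keeps a prefix-closed set $S$ on which $\beta$ is injective, and extends it by one such path per counterexample. It tries to find new states by itself, by appending paths of $\mathcal A$ to the words of $S$. Two things stand in its way. It does not know in which state of $\mathcal A$ a word of $S$ ends, and the paths it chooses may use changed transitions.

For the first problem we try all guesses in parallel, each on a limited part of $S$. For the second we spread the paths out, using the exponential weights of on-line routing due to Aspnes et al. [5]. The paths of Lemma 3.3 are disjoint, so paths with the same endpoints can be chosen on-line with little overlap. An error can then spoil only a few of them.

Order $\Sigma$ arbitrarily and add a largest symbol $\top$. Order strings lexicographically, with every string before its extensions. The *boundaries* of a set $Z$ of words are the strings $z$ and $z\top$ for $z\in Z$. Two boundaries $b<b'$ define an *interval*, which contains the words $x\in\Sigma^*$ with $b\le x<b'$. We identify an interval with its pair of boundaries. The interval from $z$ to $z\top$ contains exactly the words with prefix $z$. We will use the following fact.

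> (∗) If $z\in\Sigma^*$ is not a prefix of any word of $Z$, then no boundary $b$ of $Z$ satisfies $z\le b\le z\top$.

Indeed, such a $b$ would have $z$ as a prefix.

A *router* is a triple $\rho=(I,z,r)$ of an interval, a word and a state $r\in Q$, together with its own weight function on $Q$. It stands for the guess that $\beta(z)=r$ and that $\mathcal B$ follows $\mathcal A$ from $z$ to the words found in $I$. The weight of a path of $\mathcal A$ is the sum of the weights of its states, endpoints included. If $q$ is reachable from $p$ in $\mathcal A$, let $\mathrm{route}_\rho(p,q)$ be the label of a lightest path from $p$ to $q$, with ties broken by a fixed rule.

The learner starts with $S=\{\varepsilon\}$ and no routers, and repeats the following *round*.

1. For every interval $I$ between two boundaries of $S$, every $z\in S$ and every $r\in Q$, create a new router $(I,z,r)$ with all weights equal to 1. Keep all older routers.
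2. Let $X$ consist of $S$ and all words $u\,a\,\mathrm{route}_\rho(p,q)$, where $u\in S$, $a\in\Sigma$, $\rho$ is a router, and $q$ is reachable from $p$ in $\mathcal A$. Build $\mathcal H$ by Lemma 3.2 and submit it. Stop if it is accepted.
3. Find an unexplained prefix of the counterexample, and compute $u$ and $v=a_1\dots a_k$ by Lemma 3.3.
4. For every router $\rho=(I,z,r)$ such that $uv\in I$ and $u=zu'$ for some $u'$, put $p=\delta_{\mathcal A}(r,u'a_1)$ and $q=\delta_{\mathcal A}(r,u'v)$. Multiply by $3/2$ the weight in $\rho$ of every state on the path $\mathrm{route}_\rho(p,q)$ from $p$.
5. Add the words $ua_1\dots a_i$, $1\le i\le k$, to $S$.

**Proof of Theorem 3.1** By Lemma 3.3, $S$ remains prefix-closed, $\beta$ remains injective on it, and it grows in every completed round. Hence there are at most $N$ rounds, and the words of $S$ are shorter than $N$. There are at most $4N^4n$ routers. Routes are shorter than $n$, and weights have $O(N)$ bits. So the learner runs in polynomial time. It remains to count the counterexamples.

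*Marked words.* Call $\varepsilon$ *marked*, and call a word $xa\in S$ marked if $(\beta(x),a)$ is a changed transition. Since $\beta$ is injective on $S$, different marked words $xa$ give different pairs $(\beta(x),\beta(xa))$. So at most $d$ non-empty words are ever marked. A round that receives a counterexample is *dirty* if it adds a marked word, and *clean* otherwise. There are at most $d$ dirty rounds.

*Cells.* The intervals between consecutive boundaries of the set of marked words are called *cells*. They partition $\Sigma^*$. The *root* of a word is its longest marked prefix. Initially there is one cell, and every word has root $\varepsilon$.

Consider the marked words in the order in which they enter $S$, shorter ones first within a round. A new marked word $z'$ is not a prefix of an earlier one. By (∗), its two boundaries split one cell into three. The middle part contains exactly the extensions of $z'$, whose root becomes $z'$. No other word changes its root. By induction, all words in a cell have the same root, and this root does not change while the cell exists. At most $3d+1$ cells occur during the whole run.

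*Rounds and cells.* Assign each round that receives a counterexample to the cell that contains $uv$ at the start of that round. The word $ua_1$ is not in $S$, and $S$ is prefix-closed. By (∗), all extensions of $ua_1$ lie in one cell. A dirty round therefore splits the cell to which it is assigned. So all rounds assigned to a cell are clean, except possibly the last.

Fix a cell $I$ with root $z$ to which $m\ge1$ clean rounds are assigned. It suffices to show that $m\le d\log_{3/2}(2n)$.

In each of these rounds $z$ is a prefix of $u$, because $z\in S$ and $ua_1\notin S$. No prefix of $uv$ longer than $z$ is marked, even after the round. So $\mathcal B$ uses only unchanged transitions between $z$ and $uv$. As $v$ is non-empty, it follows that $\beta(z)\in Q$ and that
$$\beta(zx)=\delta_{\mathcal A}(\beta(z),x)\quad\text{for every prefix } zx \text{ of } uv. \tag{1}$$

Let $\rho=(I,z,\beta(z))$ be the router created in the first round at whose start $I$ is a cell. While $I$ is a cell, $\rho$ is updated exactly in the rounds assigned to $I$. Its first $m$ updates are thus made in the $m$ clean rounds. By (1), the states computed for $\rho$ in step 4 of these rounds are the true states $p=\beta(ua_1)$ and $q=\beta(uv)$.

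For the $j$-th of these rounds, let $T_j$ be the set of states on the path $\mathrm{route}_\rho(p,q)$, and let $R_j=\{\beta(ua_1\dots a_i):1\le i\le k\}$. By (1), $R_j$ is also the set of states of a path of $\mathcal A$ from $p$ to $q$. By Lemma 3.3 this path is simple, and $R_1,\dots,R_m$ are pairwise disjoint.

*Every route meets an error.* Let $D$ be the set of states of $P\cap Q$ that have a changed outgoing transition. Then $|D|\le d$. Suppose that $T_j\cap D=\emptyset$. Then $\mathcal B$ follows the route from $p$ to $q$, so
$$\beta(ua_1\,\mathrm{route}_\rho(p,q))=q=\beta(uv).$$
The word on the left is in $X$ and is therefore explained, while $uv$ is unexplained. This contradicts property 2 of Lemma 3.2. Hence every $T_j$ meets $D$.

*Few routes meet any one state.* Let $y_j$ be the weight function of $\rho$ before its $j$-th update, and let $y$ be the weight function after the $m$-th. Routes are lightest paths and weights never decrease, so $y_j(T_j)\le y_j(R_j)\le y(R_j)$. Since the sets $R_j$ are disjoint,
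$$y(Q)=n+\frac12\sum_{j=1}^m y_j(T_j)\le n+\frac12\sum_{j=1}^m y(R_j)\le n+\frac12\,y(Q).$$
Thus $y(Q)\le 2n$. A state that lies in $h$ of the sets $T_j$ has weight $(3/2)^h$, so $h\le\log_{3/2}(2n)$. Since every $T_j$ meets $D$, we get $m\le d\log_{3/2}(2n)$. □

The learner never finds out which routers guessed correctly. Wrong routers cost membership queries but no counterexamples. It also ignores the initial state of $\mathcal A$. So $\mathcal A$ may be a disjoint union of known components, and $d$ then counts the connections made between them and the errors within them.

A polynomial dependence on $d$ cannot be avoided. This follows from the usual combination-lock argument, as in [6, 8].

**Proposition 3.4** *Let $c\ge1$ be an integer, and let $d$ be a sufficiently large multiple of $g=2c+1$. There is a DFA with $n=d^2+2$ states such that every deterministic learner that asks at most $n^c$ queries receives at least $d/g$ counterexamples for some target at distance $d$ and some teacher.*

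**Proof** The states are a sink, a state $(d+1,0)$, and the pairs $(i,j)$ with $1\le i\le d$ and $0\le j<d$. The initial state is $(1,0)$, and the final states are $(tg+1,0)$ for $1\le t\le d/g$. Symbol 0 leads from $(i,j)$ to $(i,j+1)$ when that state exists. All other transitions lead to the sink.

A target chooses one $j_i$ for each $i\le d$, and redirects symbol 1 from $(i,j_i)$ to $(i+1,0)$. Its language is $\{w_1\cdots w_t:1\le t\le d/g\}$, where each $w_t$ can be chosen freely from a prefix code of $d^g>n^c$ words.

Suppose the teacher has fixed $w_1,\dots,w_{t-1}$. It answers membership queries according to these words only. If the query has a prefix $w_1\cdots w_{t-1}w$ for a candidate $w$, it discards $w$. On an equivalence query it picks a remaining candidate $w$ and returns $w_1\cdots w_{t-1}w$. It discards $w$ if the hypothesis accepts this word, and fixes $w_t=w$ otherwise.

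Each query discards at most one candidate, so candidates never run out, and all answers are consistent with some target. No hypothesis is accepted before all $d/g$ words are fixed, and fixing a word takes a counterexample. □

## 4 Refinement of Timed Automata

We first show that timing constraints as such are no obstacle. For RTAs the bound does not depend on the constants, nor on how far the expert's guards are from the true ones.

**Theorem 4.1** *There is a deterministic polynomial-time learner that, given an RTA $\mathcal A$ with $n$ states, learns every RTA $\mathcal B$ with membership and equivalence queries and receives at most*
$$3d+(3d+1)\,d\,\log_{3/2}(2n)$$
*counterexamples, where $d$ is the number of transitions of $\mathcal B$ that are not transitions of $\mathcal A$. Its hypotheses are RTAs, and all numbers may be written in binary.*

**Proof** Write timed words with delays instead of time stamps. Both automata then become deterministic automata over the infinite alphabet $\Sigma\times\mathbb Q_{\ge0}$, which we order in a fixed way. In the sense of Section 3, their distance is at most $d$.

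We work with representative letters, as is common for large alphabets [17]. The learner keeps a set $C$ of integers, initially 0 and the constants of $\mathcal A$. This set divides the delays into the points of $C$ and open *gaps*. Represent a point by itself, and a gap with left endpoint $c$ by $c+\frac12$.

Run the learner of Section 3 over the finite alphabet $\Sigma\times\{c,c+\frac12:c\in C\}$. To submit a DFA $\mathcal H$, turn it into an RTA by using as guard the point or gap that each letter represents. Given a counterexample $w$, let $\bar w$ be obtained by replacing each delay with its representative. If $L(\bar w)=L(w)$, then $\bar w$ is a counterexample to $\mathcal H$, and the round continues.

Otherwise, replace the delays one at a time. This gives words $x,x'$, a symbol $\sigma$ and two delays in the same gap on which the function $f(t)=L(x(\sigma,t)x')$ differs. The function $f$ is constant on every interval that contains no constant of $\mathcal B$. We may therefore move both delays to multiples of $\frac12$ within the gap.

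Binary search now finds two adjacent multiples of $\frac12$ in the gap on which $f$ differs. The integer among them is a constant of $\mathcal B$ that is not in $C$. Add it to $C$ and return to step 2. Such a constant belongs to one of the $d$ new transitions, so this happens at most $2d$ times.

The alphabet only grows, and we keep $S$ and the routers when it does. The proof of Theorem 3.1 uses the alphabet only to ensure that, in each round, the path with states $R_j$ is among those over which the route is minimized. This still holds, since $uv$ is a word over the current alphabet. So that proof bounds the remaining counterexamples. □

Theorem 3.1 also covers small adjustments of a clock that is not always reset, provided that time is discrete. Write timed words with an extra symbol for one clock tick. A deterministic one-clock automaton with $n$ states and constants at most $K$ then becomes a DFA with $O(nK)$ states. Moving the boundary between two guards by $e$ ticks changes at most $e$ transitions of this DFA. So a total displacement of $e$ ticks, within the same bound $K$, can be corrected from $O(e^2\log(nK))$ counterexamples. The hypotheses here are DFAs, and the time is polynomial in $K$.

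For arbitrary changes of guards in ERAs the situation is different. We use the following assumption.

> **(PRF)** There are functions $f_k:\{0,1\}^\lambda\to\{0,1\}$, with keys $k$ of length $\kappa=\lambda^{O(1)}$ that can be sampled in polynomial time, such that no probabilistic polynomial-time oracle algorithm distinguishes $f_k$ from a random function with non-negligible advantage. Moreover, $f_k(z)$ is computed from $k$ and $z$ by circuits of fan-in two and depth $O(\log\lambda)$ that can be constructed in polynomial time.

By Naor and Reingold [18], this holds under the decisional Diffie–Hellman assumption, and also if factoring Blum integers is hard. Their precomputed values are here counted as part of the key. Deriving limits on learning from cryptography goes back to work such as [9]. The point of our construction is that the key occupies only a few guards, while the clocks allow it to be read many times.

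**Theorem 4.2** *Assume (PRF) and let $\epsilon>0$. Consider any polynomial-time learner, possibly randomized, for deterministic ERAs over two symbols. It may use membership queries, and its hypotheses may come from any class in which membership is decidable in polynomial time. For infinitely many $n$ there are*

- *a deterministic ERA $\mathcal A$ with $n$ states and constants at most $n$,*
- *a deterministic ERA $\mathcal B$ that differs from $\mathcal A$ only in at most $n^\epsilon$ guards, and*
- *a teacher for $\mathcal B$,*

*such that the learner, given $\mathcal A$, receives at least $n^{1-\epsilon}$ counterexamples with probability at least $1/2$.*

**Proof** Let $T=\lambda^c$, for a constant $c$ chosen below. For large $\lambda$, encode the pairs $(t,h)$ with $1\le t\le T$ and $1\le h\le\lambda$ as distinct strings of length $\lambda$. A key $k$ defines *passwords* $\pi_1,\dots,\pi_T\in\{0,1\}^\lambda$, where bit $h$ of $\pi_t$ is $f_k(t,h)$.

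By Barrington's theorem [7], for each $(t,h)$ we can construct in polynomial time a program that computes $f_k(t,h)$ from $k$ in the following way. It has one register $\omega\in\{1,\dots,5\}$, initially 1. Each instruction reads one key bit $k_j$ and replaces $\omega$ by $g(\omega,k_j)$, for a given $j$ and $g$. The output is 0 if and only if $\omega=1$ at the end. After padding, all these programs have the same length $\ell=\lambda^{O(1)}$, independent of $c$.

Concatenate the programs in lexicographic order of $(t,h)$, and put a *check* instruction after each. This gives $M=T\lambda(\ell+1)$ instructions.

*The automata.* The symbols are $s$ and $a$, with clocks $x$ and $y$ respectively. The ERA $\mathcal B_k$ has an initial state, states $(i,\omega)$ for $0\le i\le M$, states $\mathrm{ask}(j,\omega)$ for $1\le j\le\kappa$, and states $\mathrm{ans}(b,\omega)$ for $b\in\{0,1\}$. An unguarded transition on $s$ leads from the initial state to $(0,1)$. All other transitions read $a$, and are listed below, with $\theta_j=3Mk_j$.

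| For | Source | Guard | Target |
|---|---|---|---|
| instruction $i$, with index $j$ and map $g$ | $(i-1,\omega)$ | $x=3i-2$ | $\mathrm{ask}(j,\omega)$ |
| the same instruction | $\mathrm{ans}(b,\omega)$ | $y=1\wedge x=3i$ | $(i,g(\omega,b))$ |
| key index $j$ | $\mathrm{ask}(j,\omega)$ | $y=1\wedge x\le\theta_j$ | $\mathrm{ans}(1,\omega)$ |
| key index $j$ | $\mathrm{ask}(j,\omega)$ | $y=1\wedge x>\theta_j$ | $\mathrm{ans}(0,\omega)$ |
| check $i$, with $\omega=1$ | $(i-1,\omega)$ | $x=3i-1$ | $(i,1)$ |
| check $i$, with $\omega\ne1$ | $(i-1,\omega)$ | $x=3i$ | $(i,1)$ |

The final states are the states $(i,1)$ for which $i$ is the last check of a password. The automaton is deterministic. We let $\mathcal A$ be the automaton in which all $\theta_j$ are 0. It differs from $\mathcal B_k$ in at most $10\kappa$ guards.

The number of states is $n=5M+5\kappa+16$, and the constants are at most $3M\le n$. There is a constant $c_0$, independent of $c$, such that $10\kappa\le\lambda^{c_0}$ and $T\le n\le T\lambda^{c_0}$ for large $\lambda$. Choose an integer $c\ge c_0/\epsilon$. Then $n^\epsilon\ge\lambda^{c_0}$, so $10\kappa\le n^\epsilon$ and $T\ge n^{1-\epsilon}$.

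*The language.* Suppose a run enters $\mathrm{ask}(j,\omega)$ at $x=3i-2$. The guards on $y$ force its next two events to occur at $x=3i-1$ and $x=3i$. Since $0<3i-1\le3M$, it passes through $\mathrm{ans}(k_j,\omega)$ and returns to $(i,g(\omega,k_j))$. So the run executes the programs in order, and the time of the event at each check must encode the computed bit.

For $z_1,\dots,z_t\in\{0,1\}^\lambda$, define a timed word $\mathrm{code}(z_1,\dots,z_t)$ that covers the instructions of the first $t$ passwords. It has $s$ at time 0. For each instruction $i$ that reads the key, it has $a$ at times $3i-2$, $3i-1$ and $3i$. For each check $i$, it has $a$ at time $3i-1+b$, where $b$ is the corresponding bit of $z_1\cdots z_t$. Then $\mathcal B_k$ accepts exactly the time shifts of the words $\mathrm{code}(\pi_1,\dots,\pi_t)$, $1\le t\le T$. Call this language $L_\pi$. It is defined for every list $\pi$ of passwords, whether or not the list comes from a key.

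*The teacher.* Consider the following strategy. It keeps an index $t$, initially 1.

- It answers a membership query with 1 exactly if the word is a time shift of $\mathrm{code}(\pi_1,\dots,\pi_{t'})$ for some $1\le t'<t$.
- On an equivalence query it draws $10T$ independent uniform strings $z\in\{0,1\}^\lambda$. If the hypothesis accepts $\mathrm{code}(\pi_1,\dots,\pi_{t-1},z)$ for one of them, it returns the first such word. Otherwise it returns $\mathrm{code}(\pi_1,\dots,\pi_t)$ and increases $t$.

Let $p(\lambda)$ be the learner's polynomial time bound for automata and counterexamples of these sizes. Run the learner on $\mathcal A$ against this strategy until $T$ equivalence queries have been answered, the learner stops, or it exceeds $p(\lambda)$ steps. At every query $t\le T$. Call the run *valid* if all answers are correct for $L_\pi$.

Suppose first that the passwords are independent and uniform. When a query is asked, $\pi_t$ has not yet been used, so it is uniform and independent of the run so far. A membership answer is wrong only if the query encodes $\pi_t$ as its $t$-th password. This has probability at most $2^{-\lambda}$. A sampled counterexample is wrong only if $z=\pi_t$, which also has probability at most $2^{-\lambda}$.

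The remaining kind of answer is wrong only if the hypothesis rejects all sampled words but accepts $\mathrm{code}(\pi_1,\dots,\pi_t)$. If it accepts a fraction $\alpha$ of the words $\mathrm{code}(\pi_1,\dots,\pi_{t-1},z)$, this has probability $\alpha(1-\alpha)^{10T}\le1/(10T)$. By the union bound, the run is valid with probability at least $9/10-p(\lambda)2^{-\lambda}$.

Given the passwords, the run can be simulated and its validity checked in polynomial time. By (PRF), the run is therefore valid with probability at least $9/10-o(1)$ when the passwords come from a random key. For large $\lambda$, fix a key $k$ for which this probability is at least $1/2$, and put $\mathcal B=\mathcal B_k$.

The teacher follows the strategy as long as its answers are correct, and answers correctly in any way from then on. In a valid run no hypothesis is accepted, so the learner does not stop, and it does not exceed its time bound. Hence it receives $T\ge n^{1-\epsilon}$ counterexamples. □

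The proof locates the difficulty. Clock $x$ stores a return address while the run is in the few states that contain the errors, and clock $y$ prevents the learner from altering that address by waiting. One wrong guard can therefore act in many different contexts. In a DFA or an RTA, a changed transition always leads to the same configuration, which is what limits the number of marked words.

The difficulty does not come from finding the wrong guards, since the learner may be told which guards are in doubt and which two values each can have. Nor does it come from a large region graph. With two symbols and constants at most $n$, that graph has polynomial size, and polynomially many queries suffice to learn the target from scratch [13].

Finally, it does not come from a lack of information. A learner with unlimited time can always submit the majority language of the keys that are still possible. Up to time shifts this language has at most $T$ words, so it has a small ERA. Each counterexample removes at least half of the keys, so $\kappa$ counterexamples suffice for this family.

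## 5 Conclusions and Future Work

Given membership queries, refining an expert's model has a provable benefit for deterministic finite and real-time automata. The number of counterexamples is polynomial in the number of errors and only logarithmic in the size of the model. Under (PRF), no polynomial-time learner has such a guarantee for event-recording automata over two symbols. In this sense real-time automata are as easy to refine as finite automata, and event-recording automata are harder.

Three questions remain open. The first is the gap between $\Omega(d)$ and $O(d^2\log n)$. Our extra factor $d$ arises because different cells may have to learn to avoid the same errors. The second is the number of membership queries, which in our algorithm is a polynomial of high degree and exceeds that of learning from scratch. The third concerns deterministic automata with one clock that is not always reset. We have handled them only for small displacements of guards in discrete time, and the proof of Theorem 4.2 needs its second clock. Settling this case would give the exact number of clocks at which expert knowledge stops saving counterexamples.

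## References

[1] R. Alur and D. L. Dill. A theory of timed automata. *Theoretical Computer Science*, 126:183–235, 1994.

[2] R. Alur, L. Fix, and T. A. Henzinger. Event-clock automata: a determinizable class of timed automata. *Theoretical Computer Science*, 211:253–273, 1999.

[3] D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 51:76–87, 1981.

[4] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[5] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3):486–504, 1997.

[6] J. L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe. The query complexity of learning DFA. *New Generation Computing*, 12:337–358, 1994.

[7] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38:150–164, 1989.

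[8] N. H. Bshouty, S. A. Goldman, T. R. Hancock, and S. Matar. Asking questions to minimize errors. *Journal of Computer and System Sciences*, 52:268–286, 1996.

[9] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1):67–95, 1994.

[10] C. Dima. Real-time automata. *Journal of Automata, Languages and Combinatorics*, 6(1):3–24, 2001.

[11] T. Ferreira, G. van Heerdt, and A. Silva. Tree-based adaptive model learning. arXiv:2209.00122, 2022.

[12] J. Goldsmith, R. H. Sloan, B. Szörényi, and G. Turán. Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence*, 156:139–176, 2004.

[13] O. Grinchtein, B. Jonsson, and M. Leucker. Learning of event-recording automata. *Theoretical Computer Science*, 411:4029–4054, 2010.

[14] A. Groce, D. Peled, and M. Yannakakis. Adaptive model checking. In *TACAS*, 2002.

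[15] L. Kruger, S. Junges, and J. Rot. State matching and multiple references in adaptive active automata learning. arXiv:2406.19714, 2024.

[16] P. D. Laird. *Learning from Good and Bad Data*. Kluwer Academic Publishers, 1988.

[17] O. Maler and I.-E. Mens. Learning regular languages over large alphabets. In *TACAS*, 2014.

[18] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51(2):231–262, 2004.

[19] S. Verwer, M. de Weerdt, and C. Witteveen. Timed automata for behavioral pattern recognition. In *BNAIC*, 2005.
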